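# Distributed Multi-Task Learning on Any Graph with Logarithmic Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that on every weighted graph of $m$ tasks, the sample complexity of centralized multi-task learning can be reached, up to logarithmic factors, with one pass over the data and $\mathcal O(\log m)$ vectors sent over each edge during the entire run. Earlier guarantees for communication between neighbors require polynomially many. The method relays an SGD iterate through clusters cut from random spanning forests, and its numbers of samples and bits are both optimal up to logarithmic factors. A second method keeps the communication per edge subpolynomial while nearly matching, or improving on, the number of rounds of the accelerated methods.

## 1 Introduction

Suppose that each of $m$ machines draws samples from its own distribution and wants a predictor for that distribution. A known weighted graph says which tasks are expected to be similar, and machines communicate along its edges. Communication lets each machine learn from fewer samples than it would need alone. We ask how much communication this saving requires.

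Wang et al. (2018) formulated the problem for convex Lipschitz losses. They showed that centralized graph-regularized ERM divides the sample complexity by a factor $K$, which is determined by the graph spectrum and can be as large as $m$. They then sought simple distributed methods that keep this gain with little communication and computation. Their best guarantee using only graph edges sends $\widetilde{\mathcal O}(\sqrt\kappa)$ vectors over every edge and solves as many local ERM problems. Here $\kappa$, the largest eigenvalue of the normalized regularizer, is never smaller than $K$. Their one-pass method with a sample-efficiency guarantee needs a smooth loss and repeated all-to-all broadcasts.

Other work on general graphs also has neighbors exchange predictors repeatedly. This includes gossip and ADMM (Vanhaesebrouck et al., 2017), diffusion (Nassif et al., 2020) and online methods (Achddou et al., 2023). Hanzely et al. (2020) and Sadiev et al. (2021) give optimal methods and matching lower bounds for *minimizing the regularized objective*. One might therefore expect polynomial communication per edge to be the price of multi-task learning.

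We show that *learning* is exponentially cheaper than these guarantees suggest.

1. On every weighted graph, the gain $K$ is attained up to a factor $\mathcal O(\log^3K)$ with $\mathcal O(\log K)$ vectors per edge and $\mathcal O(m\log K)$ vectors in the whole network. Each sample is used for one subgradient, and no smoothness is assumed (Theorem 3). The numbers of samples and bits are optimal up to logarithmic factors (Proposition 4).
2. With local proximal steps, $\min\{\sqrt\kappa,K\}\cdot(mn)^{o(1)}$ rounds suffice, where $n$ is the sample size per machine. Each edge still carries only $(mn)^{o(1)}$ vectors in total (Theorem 6).

Both results rest on a structural fact (Lemma 2): every Laplacian regularizer can be replaced, at logarithmic statistical cost, by a random hierarchy that embeds in the graph with logarithmic congestion.

The closest earlier ideas concern special task structures. Eichner et al. (2019) showed that one SGD chain, averaged separately over each block of data, competes with the best *common* predictor. Denevi et al. (2019) and Khodak et al. (2019) visit each task once when all tasks lie near one center. Our averaging step has the form of the Reptile update (Nichol et al., 2018), and our regret analysis adds online learners as in Cutkosky (2019). For general graphs, Cavallanti et al. (2010) use the inverse regularizer as an update matrix, so every update reaches every task.

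Trees have also been used as proxies for graphs in label prediction (Herbster et al., 2008; Cesa-Bianchi et al., 2013). Random forests have been used for graph wavelets (Avena et al., 2020) and for smoothing (Pilavcı et al., 2020). To our knowledge, the hierarchy of Lemma 2 and the communication bounds derived from it are new.

**Notations** The columns of $\mathbf W\in\mathbb R^{d\times m}$ are $\mathbf w_1,\dots,\mathbf w_m$, and we set $\mathbf w_0=\mathbf 0$. We write $\|\mathbf W\|_{\mathbf M}^2=\operatorname{tr}(\mathbf{WMW}^\top)$. An unmarked norm is Euclidean for vectors and spectral for linear maps. The notation $\widetilde{\mathcal O}$ hides polylogarithmic factors.

## 2 Graph-based multi-task learning

Machine $i$ has $n$ samples $\mathbf z_{i1},\dots,\mathbf z_{in}$ from $\mathcal D_i$, and all samples are independent. The loss $\ell(\cdot,\mathbf z)$ is convex and $L$-Lipschitz on $\mathbb R^d$. Let $F_i$ and $\widehat F_i$ be the population and empirical losses of machine $i$, and let $F(\mathbf W)=\frac1m\sum_iF_i(\mathbf w_i)$.

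The graph has symmetric weights $a_{ik}\ge0$ and Laplacian $\mathbf L$. Following Wang et al. (2018), we fix $B,S>0$ and compete with a minimizer $\mathbf W^*$ of $F$ over

$$\Omega=\{\mathbf W:\ \|\mathbf w_i\|\le B\ \text{for all } i,\quad \operatorname{tr}(\mathbf{WLW}^\top)\le S^2\}.$$

As in their work, the distributions are arbitrary and the output need not lie in $\Omega$.

**Communication** An edge is a pair with $a_{ik}>0$. In a round, machines compute locally and then send vectors of $\mathbb R^d$ over edges. A forwarded vector is counted on every edge it crosses. Objects that depend only on the graph and the parameters, including random ones, are prepared in advance.

**The gain of a regularizer** Call $\mathbf M=\operatorname{diag}(\mu_1,\dots,\mu_m)+\tau\mathbf L$ *admissible* if $\mu_i\ge1$, $\tau\ge0$ and $B^2\sum_i\mu_i+\tau S^2\le2mB^2$. Then $\mathbf M\succeq\mathbf I$ and $\|\mathbf W^*\|_{\mathbf M}^2\le2mB^2$. Define

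$$K=\frac m{\operatorname{tr}\mathbf M^{-1}},\qquad \kappa=\|\mathbf M\|.$$

We have $1\le K\le\kappa$. Also $K\le 2m$, because $\mathbf 1^\top\mathbf M\mathbf 1\le 2m$.

Wang et al. use $\mathbf M=\mathbf I+\frac{mB^2}{S^2}\mathbf L$, for which $1/K=1/m+\rho(B,S)$ in their notation. Their Corollary 2 bounds the excess error of centralized ERM by $4LB/\sqrt{nK}$. Up to constants, error $\varepsilon$ thus takes $n_L=L^2B^2/\varepsilon^2$ samples per machine locally and $n_C=n_L/K$ centrally. Our results hold for any fixed admissible $\mathbf M$.

**Random forests** A *forest* is a collection of vertex-disjoint rooted trees made of graph edges. It need not cover all machines. Let $r(i)$ be the root of the tree containing $i$, and let $r(i)=0$ if $i$ is uncovered. For $\sigma\ge1$, a random forest is *$\sigma$-good at scale $q$* if

$$\mathbb E[\text{number of trees}]\le\sigma q\operatorname{tr}\mathbf M^{-1},\qquad \mathbb E\sum_i\|\mathbf w_i-\mathbf w_{r(i)}\|^2\le\frac2q\|\mathbf W\|_{\mathbf M}^2\quad\text{for all }\mathbf W.\tag{1}$$

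**Lemma 1.** *For every $q>0$ there is a random forest that is $1$-good at scale $q$.*

The distribution is explicit and can be sampled with the algorithm of Wilson (1996).

**The hierarchy** Fix an integer $b\ge2$ and let $J=\lceil\log_bK\rceil$. We build *clusters* of heights $0,\dots,J$. A cluster $C$ is a set of machines with a *host* $h(C)\in C$. Clusters of different heights count as different even if they have the same members. The clusters of height 0 are the singletons. For $t=1,\dots,J$:

1. Draw an independent forest that is $\sigma$-good at scale $q_t=K/b^t$. Clusters of height $t-1$ whose hosts are uncovered get no parent.
2. In each tree, fix a tour that crosses every tree edge twice. List the hosts of the height-$(t-1)$ clusters in order of first visit.
3. Cut this list greedily into groups. Start a new group when the current one has $b$ members, or when the next host is more than $b^t$ tour steps after the group's first host.
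4. Merge the clusters of each group into a parent $C$ of height $t$. Its *route* is the stretch of the tour from the group's first host to its last. Set $h(C)=h(c)$ for a child $c$ drawn with probability $|c|/|C|$.

A cluster without a parent is a *top* cluster. We write $C^+$ for the parent of $C$, and $C'\succeq C$ if $C'$ is $C$ or an ancestor of $C$. A route of height $t$ has at most $b^t$ steps. The routes of one height lie in a single forest and together cross each edge at most twice.

For a cluster $C$ of height $t$ and a matrix $\mathbf W$, define

$$\delta_C=\frac{b^t}{|C|},\qquad \mathbf u_C(\mathbf W)=\mathbf w_{h(C)}-\mathbf w_{h(C^+)},$$

where $h(C^+)=0$ for a top cluster. Then $\mathbf w_i=\sum_{C\ni i}\mathbf u_C(\mathbf W)$.

**Lemma 2.** *For every $\mathbf W$,*

$$\mathbb E\sum_C|C|\,\delta_C\le2\sigma(J+1)^2m,\qquad \mathbb E\sum_C\frac{\|\mathbf u_C(\mathbf W)\|^2}{\delta_C}\le\frac{4b(J+1)}K\|\mathbf W\|_{\mathbf M}^2 .$$

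The first sum will control the estimation error and the second the bias. Both of our algorithms use the stepsizes

$$\alpha_C=\gamma\sum_{C'\succeq C}\delta_{C'}\tag{2}$$

for a parameter $\gamma>0$. They increase from the top of the hierarchy toward the singletons. For a top cluster we set $\alpha_{C^+}=0$.

## 3 A stochastic algorithm

Each top cluster passes one SGD iterate through its members. When the iterate leaves a cluster, it is averaged with the value it had on entry.

---

**Algorithm 1** Relay$(C,\mathbf x)$, started at $h(C)$.

1. Set $\mathbf y\leftarrow\mathbf x$.
2. If $C=\{i\}$ has height 0: for $j=1,\dots,n$, set $\mathbf x_{ij}\leftarrow\mathbf y$, take $\mathbf g_{ij}\in\partial\ell(\mathbf x_{ij},\mathbf z_{ij})$, and set $\mathbf y\leftarrow\mathbf y-\alpha_C\mathbf g_{ij}$. Machine $i$ outputs $\overline{\mathbf w}_i=\frac1n\sum_j\mathbf x_{ij}$.
3. Otherwise, carry $\mathbf y$ to one end of the route of $C$, then to the other end, and back to $h(C)$. On first meeting the host of a child $c$, set $\mathbf y\leftarrow\text{Relay}(c,\mathbf y)$.
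4. Return $\mathbf x+\frac{\alpha_{C^+}}{\alpha_C}(\mathbf y-\mathbf x)$.

---

**Theorem 3.** *Build the hierarchy from the forests of Lemma 1, set $\gamma=\frac{2B}L\sqrt{\frac b{(J+1)nK}}$, and run* Relay$(C,\mathbf 0)$ *on all top clusters in parallel. Then*

$$\mathbb E\big[F(\overline{\mathbf W})-F(\mathbf W^*)\big]\le4LB\sqrt{\frac{b\,(J+1)^3}{nK}}.$$

*In every run, each sample is used for one subgradient, each edge carries at most $4J$ vectors, and all edges together carry at most $4Jm$ vectors. There are at most $2JbK$ rounds.*

**Sample complexity** With $b=2$, error $\varepsilon$ takes $\mathcal O(n_C\log^3(2K))$ samples per machine and $4\lceil\log_2K\rceil$ vectors per edge. Constant communication already gives almost the full exponent of the gain. For any fixed $J$, taking $b\approx K^{1/J}$ saves a factor $\Omega(K^{1-1/J})$ in samples with $4J$ vectors per edge.

**Communication and time complexity** The number of messages does not depend on $\varepsilon$. For $b=2$, each message can be rounded to $\mathcal O(d\log(2Kn))$ bits (Appendix C). Delays in transmission do not change the output.

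The longest chain of dependent subgradients has length at most $bKn$, which is $\widetilde{\mathcal O}(n_L)$ for $b=2$. For comparison, Woodworth et al. (2018, Theorem 1) show that gradient methods for nonsmooth losses on a high-dimensional ball need $\Omega(n_L)$ sequential queries, however many machines are used.

**Lower bounds** Let $K^*$ be the largest gain of an admissible matrix. The following bounds use standard testing arguments.

**Proposition 4.** *Fix any graph, any $B,S,L,n$, and any algorithm.*

*(a) If $d\ge m$, some problem has expected excess error at least $LB/(16\sqrt{nK^*})$, even with unlimited communication.*

*(b) Suppose that what machine $i$ receives can be encoded in $Q_i$ bits. If the expected excess error is at most $LB/(40\sqrt n)$ on every problem in dimension $d$, then $\frac1m\sum_iQ_i\ge d/3$.*

*(c) Suppose that the algorithm uses $R$ rounds and that every ball of radius $R$ in the graph has at most $\nu$ machines. Then some problem has expected excess error at least $LB/(16\sqrt{\nu n})$.*

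By (a), Algorithm 1 with the best admissible $\mathbf M$ is minimax optimal on each graph, up to logarithmic factors. By (b), even a large constant improvement over local learning costs $\Omega(d)$ bits per machine. Algorithm 1 obtains nearly the whole gain with $\widetilde{\mathcal O}(d)$ bits per machine on average.

## 4 A distributed algorithm for ERM

Algorithm 1 takes about $K$ rounds. This is optimal on a cycle by Proposition 4(c), but on other graphs it can exceed $\sqrt\kappa$. We now reduce the number of rounds, allowing each machine to compute proximal steps of $\widehat F_i$. The first ingredient is a forest with shallow trees.

**Lemma 5.** *For every $q>0$ there is a random forest that is $48\ln(4m)$-good at scale $q$ and whose trees all have depth at most $(1+\sqrt{\kappa/q})\ln(4m)$.*

Build the hierarchy from these forests with $b=2$. We replace the Laplacian penalty by a penalty on the hierarchy:

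$$\min_{\{\mathbf u_C\}}\ \sum_i\widehat F_i\Big(\sum_{C\ni i}\mathbf u_C\Big)+\sum_C\frac{\|\mathbf u_C\|^2}{2\alpha_C}.\tag{3}$$

We solve (3) by a recursion of depth at most $D$. A cluster optimizes the variables in its highest $\lceil J/D\rceil$ levels. It treats the roughly $K^{1/D}$ clusters below those levels as the terms of a smooth finite sum. An accelerated variance-reduced method minimizes this sum in about $K^{1/(2D)}$ parallel iterations and queries each term only polylogarithmically often. Over the recursion, the iteration counts multiply to about $\sqrt K$, while the query counts stay subpolynomial. Appendix F gives the full algorithm.

**Theorem 6.** *Let $K\ge2$, and let $D$ be an integer with $1\le D\le\lceil\log_2K\rceil$. Put $\Gamma=K^{1/D}\big(c_0\log(2mn)\big)^{2D+2}$, where $c_0$ is a universal constant. There is an algorithm, communicating only over edges, whose output satisfies*

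$$\mathbb E\big[F(\mathbf W)-F(\mathbf W^*)\big]=\mathcal O\Big(\frac{LB\,\log^2(2K)\sqrt{\log(2m)}}{\sqrt{nK}}\Big).$$

*It takes at most $\Gamma\min\{\sqrt\kappa,K\}$ rounds. In expectation, each machine computes at most $\Gamma$ proximal steps, each edge carries at most $\Gamma$ vectors, and all edges together carry at most $\Gamma m$ vectors. If all pairs of machines can communicate directly, $\Gamma\sqrt K$ rounds suffice.*

Taking $D=\lceil\sqrt{\log_2K}\rceil$ gives $\Gamma=(mn)^{o(1)}$.

**Comparison of the approaches** Table 1 lists the guarantees. For example, on the unweighted $\sqrt m\times\sqrt m$ torus with $S=B$, the regularizer of Wang et al. has $K\asymp m/\log m$ and $\kappa\asymp m$. Their method takes $\widetilde{\mathcal O}(\sqrt m)$ rounds and uses every edge in each round. Theorem 3 uses each edge $\mathcal O(\log m)$ times. For $n$ polynomial in $m$, Theorem 6 uses each edge $m^{o(1)}$ times within $m^{1/2+o(1)}$ rounds.

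Table 1: Cost of excess error $\varepsilon$, omitting logarithmic factors. Here $E$ is the edge set, and vectors per machine are averaged over machines. The third row needs a $\beta$-smooth loss and all-to-all communication.

| Algorithm | Rounds | Vectors per machine | Samples per machine | Samples processed per machine |
|---|---|---|---|---|
| Local | 0 | 0 | $Kn_C$ | $Kn_C$ |
| Wang et al., ERM over edges | $\sqrt\kappa$ | $\frac{\lvert E\rvert}m\sqrt\kappa$ | $n_C$ | $n_C\sqrt\kappa$ |
| Wang et al., stochastic | $\sqrt{\beta B^2/\varepsilon}$ | $m\sqrt{\beta B^2/\varepsilon}$ | $n_C$ | $n_C$ |
| **Theorem 3** | $K$ | $1$ | $n_C$ | $n_C$ |
| **Theorem 6** | $\Gamma\min\{\sqrt\kappa,K\}$ | $\Gamma$ | $n_C$ | $\Gamma n_C$ |

## 5 Connection to consensus learning

Wang et al. observed that averaging weights decide whether a distributed iteration learns one predictor or many. The ratios $\alpha_{C^+}/\alpha_C$ play a similar role in Algorithm 1. If they are all 0, each machine returns the vector it received, and learning is local. If they are all 1 below the top, each top cluster runs a single SGD chain, as in Eichner et al. (2019). The weights (2) lie between these extremes and decide how much of a cluster's progress is shared at each scale.

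**The consensus limit** On a connected graph, letting $S\to0$ in the regularizer of Wang et al. gives $K\to m$ and $\kappa\to\infty$. The comparator becomes a single predictor, and the cost in Theorem 3 remains $\mathcal O(\log m)$ vectors per edge.

Finding a consensus predictor is much more expensive. It takes $\Omega(LB/\varepsilon)$ rounds for the class of algorithms studied by Arjevani and Shamir (2015, Theorem 2). There is no conflict with this bound, or with the lower bounds for the regularized objective. Our predictors compete with $\mathbf W^*$ in population loss, but they need not agree or have a small Laplacian penalty.

**Limitations** As in Wang et al., the guarantees hold in expectation and on average over tasks. We do not know whether the logarithmic loss in samples is necessary, or whether $\Gamma$ can be made polylogarithmic. Theorem 6 assumes exact proximal steps and real-valued messages. Its forest distribution comes from a minimax argument, and we do not bound the offline cost of computing it. For smooth losses with all-to-all communication, the third row of Table 1 can use fewer rounds than our methods.

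## A Proof of Lemma 1

Draw a rooted spanning forest with probability proportional to

$$\prod_{\text{roots }k}(q+\mu_k)\prod_{\text{forest edges }\{i,k\}}\tau a_{ik}.$$

The matrix-forest theorem (Chebotarev and Shamis, 1997; see Pilavcı et al., 2020, Section II-D, for unequal root weights) states that $i$ has root $k$ with probability $[(\mathbf M+q\mathbf I)^{-1}]_{ik}(q+\mu_k)$.

Keep the tree rooted at $k$ with probability $q/(q+\mu_k)$, and discard it otherwise. Then $\Pr[r(i)=k]=\mathbf P_{ik}$, where $\mathbf P=q(\mathbf M+q\mathbf I)^{-1}$. The expected number of trees is $\operatorname{tr}\mathbf P\le q\operatorname{tr}\mathbf M^{-1}$.

The rows of $\mathbf P$ sum to at most 1, and by symmetry so do its columns. Hence

$$\mathbb E\sum_i\|\mathbf w_i-\mathbf w_{r(i)}\|^2=\|\mathbf W\|_F^2-2\operatorname{tr}(\mathbf{WPW}^\top)+\sum_{i,k}\mathbf P_{ik}\|\mathbf w_k\|^2\le2\operatorname{tr}\big(\mathbf W(\mathbf I-\mathbf P)\mathbf W^\top\big).$$

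Finally, $\mathbf I-\mathbf P=\mathbf M(\mathbf M+q\mathbf I)^{-1}\preceq\mathbf M/q$. □

## B Proof of Lemma 2

**First inequality** Let $N_t$ be the number of clusters of height $t$. A group ends for one of three reasons.

- It has $b$ members. There are at most $N_{t-1}/b$ such groups.
- It is the last group of its tree. By (1), there are at most $\sigma m/b^t$ such groups in expectation.
- The next group starts more than $b^t$ steps after this one starts. The tours have total length below $2m$, so there are at most $2m/b^t$ such groups.

Thus $b^t\,\mathbb EN_t\le b^{t-1}\mathbb EN_{t-1}+3\sigma m$, with $N_0=m$. Therefore

$$\mathbb E\sum_C|C|\delta_C=\sum_{t=0}^Jb^t\,\mathbb EN_t\le m\sum_{t=0}^J(1+3\sigma t)\le2\sigma(J+1)^2m.$$

**Second inequality** Let $\nu_t(i)=|C|$ if $i$ hosts a cluster $C$ of height $t$, and let $\nu_t(i)=0$ otherwise. The host of a child $c$ becomes the host of its parent $C$ with probability $|c|/|C|$. So $\mathbb E\nu_t(i)\le\mathbb E\nu_{t-1}(i)\le\dots\le1$.

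Fix $t<J$, and let $r$ be the root map of the forest drawn at step $t+1$. Condition on everything that precedes the choice of hosts in that step. Consider a cluster $C$ of height $t+1$ formed in the tree with root $k$. Averaging over $h(C)$ gives

$$\mathbb E\sum_{c}|c|\,\|\mathbf u_c\|^2=\frac1{|C|}\sum_{c,c'}|c||c'|\,\|\mathbf w_{h(c)}-\mathbf w_{h(c')}\|^2\le2\sum_c|c|\,\|\mathbf w_{h(c)}-\mathbf w_k\|^2,$$

where $c,c'$ range over the children of $C$. The inequality holds because a variance is at most the second moment about any point.

If a cluster $c$ of height $t$ gets no parent, then $\mathbf u_c=\mathbf w_{h(c)}-\mathbf w_{r(h(c))}$. Combining the two cases,

$$\mathbb E\sum_{c\text{ of height }t}|c|\,\|\mathbf u_c\|^2\le2\,\mathbb E\sum_i\nu_t(i)\|\mathbf w_i-\mathbf w_{r(i)}\|^2\le\frac4{q_{t+1}}\|\mathbf W\|_{\mathbf M}^2.$$

The last step uses (1) and the independence of $\nu_t$ and $r$. Dividing by $b^t$, height $t$ contributes at most $4b\|\mathbf W\|_{\mathbf M}^2/K$ to the sum in the lemma.

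Height $J$ contributes $b^{-J}\,\mathbb E\sum_i\nu_J(i)\|\mathbf w_i\|^2\le\|\mathbf W\|_{\mathbf M}^2/K$, since $b^J\ge K$ and $\mathbf M\succeq\mathbf I$. Summing over the heights completes the proof. □

## C Proof of Theorem 3

**The iterates** At any moment, let $\mathbf G_C$ be the sum of the subgradients computed so far by the members of $C$. By induction on the height, Relay$(C,\mathbf x)$ has $\mathbf y=\mathbf x-\alpha_C\mathbf G_C$ after each local step or completed child. It therefore returns $\mathbf x-\alpha_{C^+}\mathbf G_C$.

Let $C_0=\{i\},C_1,\dots,C_k$ be the clusters containing $i$, in order of height, and put $\mathbf G_{C_{-1}}=\mathbf 0$. While machine $i$ is working, the completed children of $C_t$ have contributed $\mathbf G_{C_t}-\mathbf G_{C_{t-1}}$. So just before $\mathbf g_{ij}$ is computed,

$$\mathbf x_{ij}=-\sum_{t=0}^k\alpha_{C_t}(\mathbf G_{C_t}-\mathbf G_{C_{t-1}})=-\gamma\sum_{C\ni i}\delta_C\mathbf G_C.\tag{4}$$

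The iterate is thus a sum of gradient descent iterates, one for each cluster containing $i$.

**The error** For any vectors $\mathbf g_1,\dots,\mathbf g_N$ with partial sums $\mathbf G_l$, any $\mathbf u$, and any $\eta>0$,

$$\sum_l\langle\mathbf g_l,-\eta\mathbf G_{l-1}-\mathbf u\rangle=\frac\eta2\sum_l\|\mathbf g_l\|^2-\frac\eta2\|\mathbf G_N\|^2-\langle\mathbf G_N,\mathbf u\rangle\le\frac\eta2\sum_l\|\mathbf g_l\|^2+\frac{\|\mathbf u\|^2}{2\eta}.$$

Apply this to the $n|C|$ subgradients of each cluster $C$, with $\eta=\gamma\delta_C$ and $\mathbf u=\mathbf u_C(\mathbf W^*)$. Summing over $C$ and using (4),

$$\sum_{i,j}\langle\mathbf g_{ij},\mathbf x_{ij}-\mathbf w_i^*\rangle\le\frac{\gamma nL^2}2\sum_C|C|\delta_C+\frac1{2\gamma}\sum_C\frac{\|\mathbf u_C(\mathbf W^*)\|^2}{\delta_C}.\tag{5}$$

By convexity, each term on the left is at least $\ell(\mathbf x_{ij},\mathbf z_{ij})-\ell(\mathbf w_i^*,\mathbf z_{ij})$. The point $\mathbf x_{ij}$ is independent of $\mathbf z_{ij}$. By Jensen's inequality, the left side of (5) therefore has expectation at least $mn\,\mathbb E[F(\overline{\mathbf W})-F(\mathbf W^*)]$. Lemma 2 with $\sigma=1$ now gives

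$$\mathbb E\big[F(\overline{\mathbf W})-F(\mathbf W^*)\big]\le\gamma L^2(J+1)^2+\frac{4b(J+1)B^2}{\gamma nK}.$$

Substituting $\gamma$ yields the stated bound.

**The costs** Each step of each route is walked twice. So at each of the $J$ positive heights, an edge is crossed at most four times, and fewer than $m$ edges are used. The number of rounds spent in a cluster of height $t$ satisfies $R_t\le bR_{t-1}+2b^t$, with $R_0=0$. Hence $R_t\le2tb^t\le2JbK$. □

**Finite precision** Suppose each transmission is rounded with error at most $\zeta$. The algorithm only adds subgradient steps and takes convex combinations. Each iterate therefore differs from (4), evaluated with the subgradients actually computed, by at most $2JbK\zeta$. Taking $\zeta=B/(2JbK\sqrt{nK})$ adds at most $LB/\sqrt{nK}$ to the error.

Every transmitted vector has norm at most $2\gamma b^JnL+B$. For $b=2$, a point in a $\zeta$-net of this ball is specified by $\mathcal O(d\log(2Kn))$ bits.

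## D Proof of Proposition 4

Let $\xi$ be a uniform sign, and let $y\in\{\pm1\}$ have mean $\epsilon\xi$, where $\epsilon=1/(4\sqrt N)$. We use two facts.

- For $a>0$, the function $w\mapsto\mathbb E|w-ay|$ has its minimum $(1-\epsilon)a$ at $w=a\xi$. It is at least $a$ whenever $\xi w\le0$.
- Any guess of $\xi$ from $N$ samples of $y$ is wrong with probability at least $1/4$. Indeed, the Kullback–Leibler divergence between the two laws of the sample is at most $3N\epsilon^2=3/16$. By Pinsker's inequality their total variation distance is below $1/2$.

**(a)** Minimize

$$\operatorname{tr}\mathbf N^{-1}+B^2\sum_i\mu_i+\tau S^2$$

over all $\mu_i,\tau\ge0$ for which $\mathbf N=\operatorname{diag}(\mu)+\tau\mathbf L$ is positive definite. The sublevel sets are compact, so a minimizer exists. Let $\mathbf V=\mathbf N^{-1}$ at the minimizer.

The derivatives in $\mu_i$ and $\tau$ are nonnegative. This gives $\|\mathbf v_i\|^2\le B^2$ and $\operatorname{tr}(\mathbf{VLV})\le S^2$, so $\mathbf V\in\Omega$ after padding with zero rows.

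Optimality under rescaling of $\mathbf N$ gives $\operatorname{tr}\mathbf V=B^2\sum_i\mu_i+\tau S^2$. Hence $\mathbf I+\frac{mB^2}{\operatorname{tr}\mathbf V}\mathbf N$ is admissible, and its inverse has trace at most $(\operatorname{tr}\mathbf V)^2/(mB^2)$. It follows that $\operatorname{tr}\mathbf V\ge mB/\sqrt{K^*}$.

Take $N=n$ and independent signs $\xi_1,\dots,\xi_m$. Machine $i$ observes $\mathbf z=(i,y)$, where $y$ has mean $\epsilon\xi_i$. The loss is $L|w^{(i)}-\mathbf V_{ii}y|$, where $w^{(i)}$ is the $i$-th coordinate of $\mathbf w$. The matrix $\operatorname{diag}(\xi)\mathbf V$ lies in $\Omega$ and minimizes every $F_i$. Only the samples of machine $i$ depend on $\xi_i$. Averaged over the signs, the excess error is therefore at least

$$\frac{L\epsilon\operatorname{tr}\mathbf V}{4m}\ge\frac{LB}{16\sqrt{nK^*}}.$$

**(b)** Take $N=n$ and independent signs $\xi_1,\dots,\xi_d$. Every machine observes vectors $\mathbf z\in\{\pm1\}^d$ whose coordinates are independent with means $\epsilon\xi_k$. The loss is

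$$\frac L{\sqrt d}\sum_k\Big|w^{(k)}-\frac{B}{\sqrt d}z^{(k)}\Big|.$$

All tasks have the minimizer $B\xi/\sqrt d$, and the matrix with this vector in every column lies in $\Omega$.

Let $\bar p$ be the probability that an output coordinate has the wrong sign, averaged over machines and coordinates. The excess error is at least $\epsilon LB\bar p$, so $\bar p\le1/10$. By Fano's inequality and concavity of the binary entropy $H_2$, a machine's view contains on average at least $d(1-H_2(1/10))\ge0.53d$ bits of information about $\xi$. Its own samples contribute at most $dn\epsilon^2\log_2e\le0.1d$ bits, and its messages at most $Q_i$. The claim follows.

**(c)** Use the problem in (b) with $d=1$ and $N=\nu n$. Each output depends on at most $N$ samples, so the excess error is at least $\epsilon LB/4$. □

## E Proof of Lemma 5

Put $\bar q=3q$. We choose the roots, construct a forest for each fixed matrix, and then apply the minimax theorem. The first step is ridge leverage sampling (Alaoui and Mahoney, 2015). The last follows the game argument of Alon et al. (1995).

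**Choosing the roots** We claim that there is a set $T$ of machines with $|T|\le16\ln(4m)\,\bar q\operatorname{tr}\mathbf M^{-1}$ such that

$$\mathbf f^\top\mathbf M\mathbf f\ge\bar q\|\mathbf f\|^2\quad\text{for every }\mathbf f\in\mathbb R^m\text{ that vanishes on }T.\tag{6}$$

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $m\times m$ matrices, each of norm at most $\varrho$. If the sum has mean $\mathbf I$, then it is at least $\mathbf I/2$ except with probability $me^{-1/(8\varrho)}$. We take $\varrho=1/(8\ln(4m))$.

Let $\mathbf N=(\mathbf M+\bar q\mathbf I)^{-1/2}$ and $\mathbf y_i=\sqrt{\bar q}\,\mathbf N\mathbf e_i$. Put each $i$ in $T$ independently with probability $\pi_i=\min\{1,\|\mathbf y_i\|^2/\varrho\}$. The matrix

$$\mathbf{NMN}+\sum_{i\in T}\mathbf y_i\mathbf y_i^\top/\pi_i$$

has mean $\mathbf I$. Its random terms have norm at most $\varrho$, and its deterministic terms can be split into pieces of norm at most $\varrho$. So with probability at least $3/4$,

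$$\mathbf M+\bar q\sum_{i\in T}\mathbf e_i\mathbf e_i^\top/\pi_i\succeq\tfrac12(\mathbf M+\bar q\mathbf I),$$

which implies (6). Also $\mathbb E|T|\le\bar q\operatorname{tr}\mathbf M^{-1}/\varrho$, so the size bound holds with probability at least $1/2$. Some $T$ has both properties, and we fix it.

**A forest for one matrix** Let $\mathbf V$ have $m$ columns and satisfy $\|\mathbf V\|_{\mathbf M}\le1$. Set

$$H=\sqrt{2\kappa/\bar q},\qquad l_0=1/\sqrt{m\kappa},\qquad l_{ik}=\max\{\|\mathbf v_i-\mathbf v_k\|,\,l_0\}.$$

Let the stopping cost $o_i$ be 0 for $i\in T$ and $\|\mathbf v_i\|$ otherwise. Define $f_i$ as the minimum, over all walks $i=i_0,\dots,i_N$ with $N\ge0$, of

$$\sum_{j<N}(1+1/H)^j\,l_{i_ji_{j+1}}+(1+1/H)^No_{i_N}.$$

The minimum exists because a walk of $N$ steps costs at least $Nl_0$. It satisfies

$$f_i=\min\Big\{o_i,\ \min_{k:\,a_{ik}>0}\big[l_{ik}+(1+1/H)f_k\big]\Big\}.\tag{7}$$

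In particular, $0\le f_i\le\|\mathbf v_i\|$, and $\mathbf f$ vanishes on $T$.

On an edge with $f_i\ge f_k$, (7) gives $f_i-f_k\le l_{ik}+f_k/H$. Hence

$$(f_i-f_k)^2\le2l_{ik}^2+(f_i^2+f_k^2)/H^2.$$

Each weighted degree $\tau\sum_ka_{ik}$ is at most $\kappa$. Summing over edges and adding the diagonal terms,

$$\mathbf f^\top\mathbf M\mathbf f\le2\|\mathbf V\|_{\mathbf M}^2+m\kappa l_0^2+\frac\kappa{H^2}\|\mathbf f\|^2\le3+\frac{\bar q}2\|\mathbf f\|^2.$$

Together with (6), this yields $\|\mathbf f\|^2\le6/\bar q=2/q$.

Let each $i$ with $f_i<o_i$ point to a neighbor attaining the minimum in (7). Since $f$ strictly decreases along pointers, they form a rooted spanning forest. Keep only the trees rooted in $T$. The triangle inequality along the pointers gives $\|\mathbf v_i-\mathbf v_{r(i)}\|\le f_i$ for every $i$. For uncovered $i$, this uses that the discarded root $k$ has $f_k=\|\mathbf v_k\|$. Thus

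$$\sum_i\|\mathbf v_i-\mathbf v_{r(i)}\|^2\le2/q.\tag{8}$$

A vertex of depth $N$ has $l_0H\big((1+1/H)^N-1\big)\le f_i\le\sqrt{6/\bar q}$. This means $(1+1/H)^N\le1+\sqrt{3m}$, so

$$N\le(1+H)\ln(4m)\le\big(1+\sqrt{\kappa/q}\big)\ln(4m).$$

**One distribution for all matrices** Consider the finite set of forests with roots in $T$ that obey this depth bound. For each of them, the left side of (8) is linear in the Gram matrix $\mathbf G=\mathbf V^\top\mathbf V$. These Gram matrices form the compact convex set $\{\mathbf G\succeq0:\operatorname{tr}(\mathbf{MG})\le1\}$. We have shown that for each such $\mathbf G$, some forest satisfies (8).

By the minimax theorem, one distribution over these forests satisfies (8) in expectation for every $\mathbf G$. Homogeneity gives the second part of (1), and the bound on $|T|$ gives the first. □

## F Proof of Theorem 6

Here $b=2$, $J=\lceil\log_2K\rceil$ and $\sigma=48\ln(4m)$. We set $\gamma=\frac B{L(J+1)}\sqrt{\frac n{\sigma K}}$.

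### F.1 Generalization of the exact solution

Let $\widehat{\mathbf w}_i=\sum_{C\ni i}\widehat{\mathbf u}_C$, where $\widehat{\mathbf u}$ solves (3). We apply the stability argument (Bousquet and Elisseeff, 2002) one task at a time, as Wang et al. (2018) do.

The objective is 1-strongly convex in the norm $\|\mathbf u\|_\alpha^2=\sum_C\|\mathbf u_C\|^2/\alpha_C$. Let $A_i=\sum_{C\ni i}\alpha_C$. Replace one sample of machine $i$, and mark the new solution with a prime. Cauchy–Schwarz and the sum of the two strong convexity inequalities give

$$\|\widehat{\mathbf w}_i-\widehat{\mathbf w}_i'\|^2\le A_i\|\widehat{\mathbf u}-\widehat{\mathbf u}'\|_\alpha^2\le\frac{2LA_i}n\|\widehat{\mathbf w}_i-\widehat{\mathbf w}_i'\|.$$

Given the hierarchy, it follows that $\mathbb E[F_i(\widehat{\mathbf w}_i)-\widehat F_i(\widehat{\mathbf w}_i)]\le2L^2A_i/n$. Moreover,

$$\sum_iA_i\le(J+1)\sum_i\alpha_{\{i\}}=(J+1)\gamma\sum_C|C|\delta_C.$$

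Now compare $\widehat{\mathbf u}$ with $\{\mathbf u_C(\mathbf W^*)\}$ in (3). Using $\alpha_C\ge\gamma\delta_C$ and Lemma 2,

$$\mathbb E\big[F(\widehat{\mathbf W})-F(\mathbf W^*)\big]\le\frac{8(J+1)B^2}{\gamma K}+\frac{4\sigma(J+1)^3\gamma L^2}n=\frac{12\sqrt\sigma(J+1)^2LB}{\sqrt{nK}}.\tag{9}$$

It remains to compute each $\widehat{\mathbf w}_i$ to within $B/\sqrt{nK}$ in root mean square (RMS).

### F.2 A finite-sum method with inexact gradients

We use a minibatch form of loopless Katyusha (Allen-Zhu, 2017; Kovalev et al., 2020). Lyu et al. (2022) applied that method to two-level clustered tasks. We include a proof because our gradients are inexact.

Let $p,s\ge1$, and let $f=\sum_cf_c$ be a sum of at most $s^2$ convex $p$-smooth functions. Let $\mathbf v^*$ minimize $\phi(\mathbf v)=f(\mathbf v)+\frac12\|\mathbf v\|^2$. Set $\theta=1/(2s)$ and $\lambda=2ps$.

---

**Algorithm 2** Start from $\mathbf v=\bar{\mathbf v}=\tilde{\mathbf v}=\mathbf 0$, and query and store all $\nabla f_c(\tilde{\mathbf v})$. Repeat the following $T$ times, then output $\mathbf v$.

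1. Set $\mathbf y=\theta\mathbf v+\theta\tilde{\mathbf v}+(1-2\theta)\bar{\mathbf v}$.
2. Put each $c$ in $\mathcal S$ independently with probability $1/s$. Query $\nabla f_c(\mathbf y)$ for all $c\in\mathcal S$ in parallel.
3. Set $\mathbf g=\sum_c\nabla f_c(\tilde{\mathbf v})+s\sum_{c\in\mathcal S}\big(\nabla f_c(\mathbf y)-\nabla f_c(\tilde{\mathbf v})\big)$.
4. Set $\mathbf v^+=(\lambda\mathbf v-\mathbf g)/(\lambda+1)$ and $\bar{\mathbf v}^+=\mathbf y+\theta(\mathbf v^+-\mathbf v)$.
5. With probability $\theta$, set $\tilde{\mathbf v}^+=\bar{\mathbf v}$ and refresh the stored gradients in parallel. Otherwise set $\tilde{\mathbf v}^+=\tilde{\mathbf v}$.

---

**Lemma 7.** *If every query is answered with RMS error at most $\zeta$, then the output satisfies*

$$\big(\mathbb E\|\mathbf v-\mathbf v^*\|^2\big)^{1/2}\le2e^{-T/(12ps)}\|\nabla f(\mathbf 0)\|+5s^3\zeta .$$

*Proof.* Write $\mathbf g=\nabla f(\mathbf y)+\boldsymbol\Delta+\boldsymbol\xi$. Here $\boldsymbol\Delta$ is the sampling error that exact gradients would give, and $\boldsymbol\xi$ is due to inexact answers. The vector $\boldsymbol\xi$ combines at most $2s^2$ errors with coefficients of size at most $s$, so $\mathbb E\|\boldsymbol\xi\|^2\le4s^6\zeta^2$.

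Let $l$ be the linearization of $f$ at $\mathbf y$. Given the past, $\boldsymbol\Delta$ has mean zero, and co-coercivity gives

$$\mathbb E\|\boldsymbol\Delta\|^2\le s\sum_c\|\nabla f_c(\mathbf y)-\nabla f_c(\tilde{\mathbf v})\|^2\le\lambda\big(f(\tilde{\mathbf v})-l(\tilde{\mathbf v})\big).\tag{10}$$

We have $\bar{\mathbf v}^+=\theta\mathbf v^++\theta\tilde{\mathbf v}+(1-2\theta)\bar{\mathbf v}$. Since $f$ is $ps^2$-smooth, $ps^2\theta\le\lambda/2$ and $l\le f$,

$$f(\bar{\mathbf v}^+)\le\theta f(\mathbf v^*)+\theta\langle\nabla f(\mathbf y),\mathbf v^+-\mathbf v^*\rangle+\theta l(\tilde{\mathbf v})+(1-2\theta)f(\bar{\mathbf v})+\frac{\theta\lambda}4\|\mathbf v^+-\mathbf v\|^2.$$

The point $\mathbf v^+$ minimizes $\langle\mathbf g,\cdot\rangle+\frac12\|\cdot\|^2+\frac\lambda2\|\cdot-\mathbf v\|^2$, so

$$\langle\mathbf g,\mathbf v^+-\mathbf v^*\rangle+\tfrac12\|\mathbf v^+\|^2-\tfrac12\|\mathbf v^*\|^2\le\tfrac\lambda2\|\mathbf v-\mathbf v^*\|^2-\tfrac{\lambda+1}2\|\mathbf v^+-\mathbf v^*\|^2-\tfrac\lambda2\|\mathbf v^+-\mathbf v\|^2.$$

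By Young's inequality,

$$-\langle\boldsymbol\Delta+\boldsymbol\xi,\mathbf v^+-\mathbf v^*\rangle\le\tfrac1\lambda\|\boldsymbol\Delta\|^2+\tfrac\lambda4\|\mathbf v^+-\mathbf v\|^2-\langle\boldsymbol\Delta,\mathbf v-\mathbf v^*\rangle+\|\boldsymbol\xi\|^2+\tfrac14\|\mathbf v^+-\mathbf v^*\|^2.$$

Combine these three inequalities with (10) and the convexity of $\|\cdot\|^2$. Writing $\psi=\phi-\phi(\mathbf v^*)$, we obtain

$$\mathbb E\Big[\psi(\bar{\mathbf v}^+)+\theta\big(\tfrac\lambda2+\tfrac14\big)\|\mathbf v^+-\mathbf v^*\|^2\Big]\le\mathbb E\Big[(1-2\theta)\psi(\bar{\mathbf v})+\theta\psi(\tilde{\mathbf v})+\tfrac{\theta\lambda}2\|\mathbf v-\mathbf v^*\|^2+\theta\|\boldsymbol\xi\|^2\Big].$$

Step 5 gives $\mathbb E\psi(\tilde{\mathbf v}^+)=\mathbb E[\theta\psi(\bar{\mathbf v})+(1-\theta)\psi(\tilde{\mathbf v})]$. So the potential

$$\Phi=\psi(\bar{\mathbf v})+\tfrac32\psi(\tilde{\mathbf v})+\theta\big(\tfrac\lambda2+\tfrac14\big)\|\mathbf v-\mathbf v^*\|^2$$

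satisfies $\mathbb E\Phi^+\le(1-\frac1{6ps})\mathbb E\Phi+4\theta s^6\zeta^2$.

Strong convexity bounds the initial potential by $2p\|\nabla f(\mathbf 0)\|^2$, and we always have $\Phi\ge\frac p2\|\mathbf v-\mathbf v^*\|^2$. After $T$ steps, therefore,

$$\mathbb E\|\mathbf v-\mathbf v^*\|^2\le4e^{-T/(6ps)}\|\nabla f(\mathbf 0)\|^2+24s^6\zeta^2.\qquad\square$$

### F.3 The recursion

**Value functions** For a cluster $C$, define

$$\Psi_C(\mathbf x)=\min_{\mathbf u}\ \frac{\|\mathbf u\|^2}{2\alpha_C}+\sum_{\text{children }c}\Psi_c(\mathbf x+\mathbf u).$$

For $C=\{i\}$ of height 0, the sum is replaced by $\widehat F_i(\mathbf x+\mathbf u)$. As a Moreau envelope, $\Psi_C$ is convex, $(1/\alpha_C)$-smooth and $|C|L$-Lipschitz. If $\mathbf u^*$ is the minimizer, then $\nabla\Psi_C(\mathbf x)=-\mathbf u^*/\alpha_C$, and the map $\mathbf x\mapsto\mathbf x+\mathbf u^*$ is nonexpansive. Composing these maps downward from the top cluster, starting at $\mathbf x=\mathbf 0$, produces $\widehat{\mathbf w}_i$.

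Let $p=\lceil J/D\rceil$ and $s=2^{p/2}$. For $C$ of height $t\ge1$, let $\partial C$ be the set of its descendants of height $\max\{t-p,0\}$. Then $|\partial C|\le s^2$. Let $I(C)$ consist of $C$ and its descendants above that height.

Collect the variables $\mathbf v_{C'}=\mathbf u_{C'}/\sqrt{\alpha_{C'}}$, for $C'\in I(C)$, into one vector $\mathbf v$. Then

$$\Psi_C(\mathbf x)=\min_{\mathbf v}\ \tfrac12\|\mathbf v\|^2+\sum_{c\in\partial C}\Psi_c(\mathbf x+\mathbf A_c\mathbf v),\qquad \mathbf A_c\mathbf v=\sum_{C'\in I(C),\ C'\succeq c}\sqrt{\alpha_{C'}}\,\mathbf v_{C'}.\tag{11}$$

The stepsizes increase downward, so $\|\mathbf A_c\|^2\le p\,\alpha_c$. Each term of the sum in (11) is therefore $p$-smooth in $\mathbf v$, and Lemma 7 applies.

**The algorithm** A *call* to $C$ with input $\mathbf x$ works as follows.

- At height 0, the machine computes a proximal step and returns $\nabla\Psi_C(\mathbf x)$ exactly.
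- Otherwise, $h(C)$ runs Algorithm 2 on (11) with fresh randomness, obtaining gradients by calls to the clusters in $\partial C$. From the output $\mathbf v$ it returns $-\mathbf v_C/\sqrt{\alpha_C}$.

A *final call* does the same computation and then makes final calls, in parallel, to all $c\in\partial C$ with inputs $\mathbf x+\mathbf A_c\mathbf v$. In a final call of height 0, the machine outputs its proximal point. The algorithm makes a final call to every top cluster with input $\mathbf 0$.

Messages between $h(C)$ and $h(c)$ pass through the hosts of the intermediate clusters. Between a parent and its child, they follow the path in the tree in which the parent was formed. This path uses only edges of the parent's route.

**Accuracy** All stepsizes are at most $\bar\alpha=2^{J+1}\gamma$, and all clusters have at most $2^J$ members. So for every input, the gradient of the sum in (11) has norm at most $\Lambda=\sqrt{p\bar\alpha}\,2^JL$.

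Let $\zeta_k$ bound the RMS error in $\mathbf v$, over all inputs, for calls with at most $k$ levels of recursion below them. Then $\zeta_0=0$. Since $\|\mathbf A_c\|\le\sqrt{p\alpha_c}$, an error $\zeta_{k-1}$ in a call to $c$ causes an error of at most $\sqrt p\,\zeta_{k-1}$ in the gradient of its term. Lemma 7 gives

$$\zeta_k\le2\Lambda e^{-T/(12ps)}+5s^3\sqrt p\,\zeta_{k-1}.$$

The recursion has depth at most $D$. Since $5s^3\sqrt p\le2^{5p}$ and $pD\le2J$,

$$\zeta_D\le2D\,2^{10J}\Lambda e^{-T/(12ps)}.$$

By nonexpansiveness, the errors along a chain of final calls at most add. Each output is thus within

$$D\sqrt{p\bar\alpha}\,\zeta_D\le K^{\mathcal O(1)}\gamma L\,e^{-T/(12ps)}$$

of $\widehat{\mathbf w}_i$ in RMS. Because $\gamma L\le B\sqrt n$, some $T=\mathcal O(ps\log(Kn))$ makes this at most $B/\sqrt{nK}$. With (9) and the Lipschitz property, this proves the error bound.

**Messages and computation** Let $\chi=2+2T/s=\mathcal O(\log^2(2mn))$. A call to $C$, final or not, calls each $c\in\partial C$ at most $\chi$ times in expectation, whatever its input. So every cluster is called at most $\chi^D$ times in expectation. This bounds the number of proximal steps per machine.

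A given route serves calls to at most $s^2$ clusters, with two vectors per call. At each height, an edge belongs to at most two routes, and fewer than $m$ edges are used. The expected load is therefore at most $4Js^2\chi^D$ per edge and $4Js^2\chi^Dm$ in total. Since $s^2\le4K^{1/D}$, these are at most $\Gamma$ and $\Gamma m$.

**Rounds** Let $\omega=4\ln(4m)\min\{\sqrt K,\sqrt{\kappa/K}\}$. By the bound on route lengths, Lemma 5 and $\kappa\ge K$, the path from a host of height $t$ to the host of a child has at most

$$\min\Big\{2^t,\ 2\big(1+\sqrt{\kappa2^t/K}\big)\ln(4m)\Big\}\le2^{t/2}\omega$$

edges. Summing over heights, a round trip from $h(C)$ to the host of any $c\in\partial C$ takes at most $8\cdot2^{t/2}\omega$ rounds.

A call issues at most $2T+2\le\chi s$ successive batches of parallel calls. Its duration thus satisfies

$$R(t)\le\chi s\big(8\cdot2^{t/2}\omega+R(t-p)\big),\qquad R(t)=0\ \text{ for }t\le0.$$

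Since $s\,2^{-p/2}=1$, this unrolls to $R(t)\le8D\chi^Ds\,\omega\,2^{t/2}$. As $2^J\le2K$, every top cluster finishes within $\Gamma\min\{K,\sqrt\kappa\}$ rounds. With direct communication the same calculation holds with $\omega=1$, which gives $\Gamma\sqrt K$. □
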